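# How Much Randomness Does a Large Collusion Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transaction fee mechanism is $c$-side-contract-proof ($c$-SCP) if the miner cannot profit by colluding with at most $c$ users. Gafni showed that for deterministic, anonymous mechanisms with consistent tie-breaking, $2$-SCP implies resistance to coalitions of every size (SCP). We study randomized mechanisms facing risk-neutral colluders who do not see the coins. The relevant parameter turns out to be the dimension of the set of lotteries that the mechanism uses. For $c\ge2$, a $c$-SCP mechanism whose lotteries have Hausdorff dimension below $c+1$ becomes SCP after a change of tie-breaking on a null set. At dimension $c+1$ this fails, for every $c\ge 2$ and every block size. The positive result is the zero-volume case of an inequality that bounds the gain from *pooling*, where a coalition submits the same bids for two value profiles, by the $(2c+1)$-th root of a volume of lotteries. For coalitions of $c+1$ users, we determine the largest possible pooling gain up to a universal constant.

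## 1 Introduction

A Transaction Fee Mechanism (TFM) decides which transactions a block confirms, what they pay, and how much of the payment is burned. The miner who runs it may strike side deals with users. Chung and Shi [5] therefore introduced a hierarchy of guarantees: a mechanism is $c$-SCP if no deal between the miner and at most $c$ users is profitable.

Gafni [7] proved that, under anonymity and a tie-breaking assumption, this hierarchy stops at its second level. This is bad news for a designer who hopes to rely on large cartels being hard to organize. The model of [7] admits randomized rules, but the proof and the tie-breaking assumption treat each bid as either confirmed or unconfirmed, so we read the theorem as one about deterministic mechanisms. The designer might then try to escape it by tossing coins.

> **Question:** How much randomness must a mechanism use in order to be vulnerable only to large collusions?

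The answer is geometric. Call the vector of confirmation probabilities a *lottery*, and let the *dimension* of a mechanism be the Hausdorff dimension of its set of lotteries. For every $c\ge2$, we show the following.

- **Low dimension collapses the hierarchy.** A $c$-SCP mechanism of dimension below $c+1$ is SCP *up to ties*: it can be made SCP by changing it on a null set of bids, without changing any honest utility (Corollary 3.8). In particular, with a bounded number of fair coins, two colluders still suffice up to ties. The qualification about ties cannot be dropped (Example 6.1).

- **One more dimension separates it.** For every block size, there is an anonymous mechanism of dimension $c+1$ that is $c$-SCP, is not $(c+1)$-SCP, and cannot be repaired at ties (Theorem 4.3).

- **The transition has a sharp rate.** Suppose $m=c+1$ users have values $b+h$ or $b-h$ with equal probability, and bid $b$ in both cases. Let $V$ be the volume of the lotteries they can reach, and let $\kappa$ be the smaller of $m$ and the block size. Against a $c$-SCP mechanism, their expected gain together with the miner is at most
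$$\|h\|_\infty\cdot\min\Big\{\frac{\kappa}{m},\;4\sqrt{\kappa}\,V^{1/(2c+1)}\Big\}.$$
This is tight up to a universal constant for all $c$, $\kappa$ and upper limits on $V$. For larger coalitions we obtain the same exponent, with a factor polynomial in their size (Theorems 3.7 and 4.3).

The upper bounds assume neither anonymity nor any regularity of the rules. With a passive miner, the collapse also extends to multi-parameter bidders (Corollary 5.3), a direction left open in [7].

### 1.1 Related Work

**Collusion in TFMs.** Roughgarden [13] made collusion-resistance a design goal for TFMs, and [5] defined $c$-SCP. Much subsequent work combines it with user incentive-compatibility and proves impossibilities [4, 5, 8]. Shi, Chung and Wu [14] show that, under this combination and with protocol-enforced randomness, finite blocks are feasible for $c=1$ and infeasible for $c\ge2$. Ganesh, Thomas and Weinberg [9] characterize resistance to the grand coalition by a maximal-in-range condition. Outside of blockchains, Goldberg and Hartline [10] show that resistance to bidder coalitions with transfers essentially forces posted prices.

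The closest work is [7]. For deterministic mechanisms its conclusion is exact, while ours holds up to ties but needs neither anonymity nor consistent tie-breaking. We know of no earlier result that relates the size or the gain of a collusion to the dimension or volume of the lotteries.

**Techniques.** Passing from incentive constraints to a convex potential goes back to Myerson [11] and Rochet [12]. Our Lemma 3.1 is an argument of this kind. Similar comparisons between coalitions appear in [5, 14] and in the non-bossiness lemma of [7].

Matrices whose small principal submatrices are positive semidefinite are studied by Blekherman, Dey, Molinaro and Sun [3], and our construction uses their example $\mathrm{Id}-\mathbf 1\mathbf 1^\top/c$. Bounding a function through the volume of its gradients at contact points is the Alexandrov–Bakelman–Pucci method. We apply it to a partial Legendre transform. Related qualitative facts, which we do not use, are Alberti's rank-one theorem [1] and the convexity of planar subharmonic functions with finitely many gradient values [2].

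### 1.2 An Overview of Our Proof

In a $c$-SCP mechanism, the total utility $W$ of all agents is convex in any $c$ of the bids, and its gradient is the lottery. Being SCP up to ties amounts to full convexity of $W$.

If $W$ is smooth, the role of dimension is easy to see. Dimension below $c+1$ forces the Hessian to have rank at most $c$. A symmetric matrix of rank at most $c$ is positive semidefinite once its $c\times c$ principal submatrices are. However, confirmation rules are usually discontinuous, and a rank argument gives no bound on the gain.

We instead maximize $W$, minus a linear term, along the direction of the collusion. The resulting function $U$ remains convex in any $c$ bids, and its gradients are lotteries that the mechanism really outputs. Its total curvature in the slope of the linear term is bounded. We show that whenever this curvature is small, the curvature in some $c$ bids has a large determinant. The gradients must then sweep out a large volume.

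## 2 Model and Preliminaries

### 2.1 Transaction Fee Mechanisms

We use the model of [7], with all quantities taken in expectation. Agents are risk-neutral, and the protocol tosses its coins after the bids are fixed.

**Definition 2.1 (Mechanism).** For every $n$ and every bid vector $b\in\mathbb R_+^n$, a mechanism specifies a lottery $a(b)\in[0,1]^n$, payments $p(b)$ and burns $\beta(b)$. It is individually rational and burn-balanced:
$$0\le\beta_i(b)\le p_i(b)\le b_ia_i(b).$$
It has *block size* $k\in\{1,2,\dots,\infty\}$ if always $\sum_i a_i(b)\le k$. A zero bid stands for an absent bid: it is never confirmed, and appending it changes nothing for the others.

Every such $a(b)$ is the vector of marginals of a random set of at most $k$ bids. The block size limits confirmations, and not the number of bids that the rules may read. We denote the honest utilities of a bidder, of the miner, and of everyone together by
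$$u_i(b)=b_ia_i(b)-p_i(b),\qquad \mu(b)=\sum_i\big(p_i(b)-\beta_i(b)\big),\qquad W(b)=\mu(b)+\sum_iu_i(b).$$

**Definition 2.2 ($c$-SCP).** In a *collusion*, the miner and a possibly empty coalition $C$ replace the values $v$ by bids $b$. Members of $C$ bid arbitrarily. The miner may set other bids to zero, and may add a set $F$ of fake bids, which have value $0$. If the miner does neither, the collusion is *passive*. Its *gain* is
$$\mu(b)+\sum_{i\in C\cup F}\big(v_ia_i(b)-p_i(b)\big)-\mu(v)-\sum_{i\in C}u_i(v).$$
It is *beneficial* if the gain is positive. A mechanism is *$c$-SCP* if no collusion with $|C|\le c$ is beneficial, and *SCP* if this holds for all $c$.

**Definition 2.3 (SCP up to ties).** A mechanism is *SCP up to ties* if there is an SCP mechanism with the same block size and the same functions $\mu$ and $u_i$ that agrees with it at almost every bid vector, for each fixed set of nonzero bids.

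### 2.2 Pooling and Lotteries

**Definition 2.4 (Pooling collusion).** Let $h$ be supported on $C$, with $b\pm h\ge0$. In the *pooling collusion* $(C,b,h)$, the values are $b+h$ or $b-h$ with equal probability, the bids are $b$ in both cases, and the miner is passive. Its gain is the average of the two gains, and its *spread* is $\|h\|_\infty$.

Thus the colluders bid their expected values. We will see that, against a $2$-SCP mechanism, their gain does not depend on tie-breaking.

**Definition 2.5 (Dimension and volume).** The *dimension* of a mechanism is the supremum over $n$ of the Hausdorff dimension of $a(\mathbb R^n_+)$. The lotteries that $C$ can reach from $b$ are
$$L_C(b)=\{a_C(z,b_{-C}):z\in\mathbb R_+^C\}.$$
For $L\subseteq\mathbb R^m$ and $d\le m$, let $\operatorname{vol}_d(L)$ be the supremum of the outer Lebesgue measures of the orthogonal projections of $L$ to $d$-dimensional subspaces.

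For $d=m$ this is the ordinary outer volume. Projections do not increase Hausdorff dimension, so a mechanism of dimension below $d$ always has $\operatorname{vol}_d(L_C(b))=0$.

Besides Rademacher's theorem, we use two standard facts.

- **Alexandrov's theorem** [15, Theorem 14.25]. Let $f$ be convex on an open convex subset of $\mathbb R^d$. At almost every $x$, it has a second-order Taylor expansion with a symmetric Hessian $H\succeq0$. Moreover, $\nabla f(x')=\nabla f(x)+H(x'-x)+o(\|x'-x\|)$ as $x'\to x$ through points of differentiability.

- **Change of variables** [6, Theorem 263D]. Let $S\subseteq\mathbb R^d$ be measurable, and let $\Phi:S\to\mathbb R^d$ be injective and differentiable relative to $S$ at each point. Then $\Phi(S)$ is measurable and has measure $\int_S|\det \Phi'|$.

## 3 A $c$-SCP mechanism of dimension below $c+1$ is SCP up to ties

**Lemma 3.1 ($c$-SCP $\implies$ a potential that is convex in any $c$ bids).** Let a mechanism with block size $k$ be $c$-SCP, where $c\ge2$.

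1. There are functions $f_i$ with $f_i(0)=0$ such that $u_i(b)=f_i(b_i)$.
2. A passive collusion of any size, from $v$ to $b$, gains $W(b)+a(b)\cdot(v-b)-W(v)$. Hence
$$W(v)\ge W(b)+a(b)\cdot(v-b)\quad\text{if $v$ and $b$ differ in at most $c$ coordinates,}\tag{1}$$
and $W$ is convex in any $c$ coordinates.
3. The pooling collusion $(C,b,h)$ gains $W(b)-\frac12\big(W(b+h)+W(b-h)\big)$.
4. $W$ is nondecreasing and Lipschitz. If $y$ is supported on $C$ and has entries in $[0,r]$, then $W(b+y)\le W(b)+r\min\{k,|C|\}$.

*Proof.* Fix $i\ne j$ and vary only $b_i=t$. Let $\psi(t)$ be either $\mu+u_i$ or $\mu+u_i+u_j$. The constraints for the coalitions $\{i\}$ and $\{i,j\}$ give, in both cases,
$$a_i(t')(t-t')\le \psi(t)-\psi(t')\le a_i(t)(t-t').$$
So $a_i$ is nondecreasing in $b_i$, and $\psi(t)-\psi(0)=\int_0^ta_i$. Subtracting the two cases shows that $u_j$ does not depend on $b_i$. This proves (1) of the lemma.

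In a passive collusion, the utilities of outsiders are therefore unchanged, which gives the formula in item 2. A function with a subgradient at every point is convex. In a pooling collusion the terms $\pm a(b)\cdot h$ cancel, which gives item 3.

By Eq. (1), $W$ is nondecreasing and $1$-Lipschitz in each coordinate. As a function of $b_C$, its gradient is $a_C$ almost everywhere. Its slope along almost every line in direction $\mathbf 1_C$ is thus at most $\min\{k,|C|\}$. Continuity extends this to every such line, and monotonicity gives item 4. ∎

**Lemma 3.2 (Repairing Ties).** For a $2$-SCP mechanism, the following are equivalent:

1. No pooling collusion is beneficial.
2. $W$ is convex for every $n$.
3. The mechanism is SCP up to ties.

If these hold and $a$ is continuous in the nonzero bids, then the mechanism itself is SCP.

The proof is in Appendix A.

For the next four lemmas, fix a $c$-SCP mechanism with $c\ge2$, and a pooling collusion $(C,b,h)$ of $m>c$ bidders with spread $D$ and gain $\Delta>0$. Freeze the other bids, and regard $W$ and $a=a_C$ as functions on $\mathbb R_+^m$. Put
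$$\kappa=\min\{k,m\},\qquad r=\frac{\Delta}{2\kappa},\qquad L=L_C(b),\qquad V=\operatorname{vol}_{c+1}(L).$$
For $y\in(0,r)^m$ and $q\in\mathbb R$, define
$$U(y,q)=\max_{|t|\le1}\big(W(b+y+th)-qt\big).$$
This function is Lipschitz, and $1$-Lipschitz in $q$. For each set $I$ of $c$ coordinates, it is a maximum of convex functions of $(y_I,q)$, and so is convex in $(y_I,q)$. We study it on the open set
$$\Omega=\{(y,q):y\in(0,r)^m,\ |q-q_0(y)|<\Delta/2\},\qquad q_0(y)=\tfrac12\big(W(b+y+h)-W(b+y-h)\big).$$

**Lemma 3.3 (Gradients Are Lotteries).** Wherever $U$ is differentiable in $\Omega$, we have $\nabla_yU\in L$ and $h\cdot\nabla_yU=q$.

*Proof.* Let $A$ be the average of $W(b+y\pm h)$. By Lemma 3.1,
$$W(b+y)\ge W(b)\ge A+\Delta-\kappa r=A+\Delta/2.$$
At $t=\pm1$, the maximized expression equals $A\pm(q_0(y)-q)<A+\Delta/2$. So any maximizer $t$ has $|t|<1$.

The point $z=b+y+th$ has positive coordinates. For small $\lambda$ of either sign, the choices $t$ and $t-\lambda$ in the definition of $U$ give, respectively,
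$$U(y+\lambda e_i,q)\ge W(z+\lambda e_i)-qt\ge U(y,q)+\lambda a_i(z),$$
$$U(y+\lambda h,q)\ge W(z)-q(t-\lambda)=U(y,q)+\lambda q.$$
Differentiability forces $\nabla_yU=a(z)$ and $h\cdot\nabla_yU=q$. ∎

**Lemma 3.4 (Second Derivatives).** There is a set $E\subseteq\Omega$ of full measure with the following properties. At each of its points $U$ is differentiable, and there are a symmetric $m\times m$ matrix $P$, a vector $\omega$ and a number $\sigma>0$ such that:

1. For every $I$ with $|I|=c$, the Alexandrov Hessian of $U$ in $(y_I,q)$ exists and equals $\begin{pmatrix}P_{II}&\omega_I\\ \omega_I^\top&\sigma\end{pmatrix}\succeq0$.
2. $Ph=0$ and $\omega\cdot h=1$.

In particular,
$$(\omega\cdot\xi)^2\le\sigma\,\xi^\top P\xi\quad\text{whenever $\xi$ has at most $c$ nonzero entries.}\tag{2}$$

*Proof.* Let $E_0\subseteq\Omega$ be the set where $U$ is differentiable and all these Hessians exist. It is Borel because $U$ is continuous. It has full measure by the theorems of Rademacher, Alexandrov and Fubini. A Hessian entry is determined by the restriction of $U$ to the one or two variables that index it, so it does not depend on $I$. Since $c\ge2$, every entry of $P$ is defined.

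Let $E$ consist of the points of $E_0$ such that, on each axis-parallel line through the point, almost all of $\Omega$ lies in $E_0$. By Fubini, $E$ also has full measure. At a point of $E$, approached through $E_0$, the function $\partial U/\partial y_i$ has derivative $P_{ij}$ in direction $y_j$ (take $I\ni i,j$), and derivative $\omega_i$ in direction $q$. Differentiating the identity $h\cdot\nabla_yU=q$ in these directions gives $Ph=0$ and $\omega\cdot h=1$.

Eq. (2) is the Cauchy–Schwarz inequality for the positive semidefinite Hessians. Since $\omega\ne0$, it implies $\sigma>0$. ∎

**Lemma 3.5 (A Large Minor).** At every point of $E$, some $I$ with $|I|=c$ has $\det P_{II}\ge(m^2D^2\sigma)^{-c}$. If $m=c+1$, then $I=\{1,\dots,c\}$ has $\det P_{II}\ge(4D^2\sigma)^{-c}$.

*Proof.* We grow $I$ greedily from the empty set. Suppose $|I|<c$ and $P_{II}\succ0$. For $i\notin I$, let $\xi^i$ be the unique vector supported on $I\cup\{i\}$ with $\xi^i_i=1$ and $(P\xi^i)_I=0$.

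The vector $\zeta=h-\sum_{i\notin I}h_i\xi^i$ is supported on $I$ and satisfies $(P\zeta)_I=0$, so it is zero. Hence $\sum_{i\notin I}h_i\,(\omega\cdot\xi^i)=1$, and some $i$ has $|\omega\cdot\xi^i|\ge1/(mD)$. By the Schur complement formula and Eq. (2), adding this $i$ to $I$ multiplies the determinant by
$$(\xi^i)^\top P\xi^i\ge(m^2D^2\sigma)^{-1},$$
and preserves positive definiteness. After $c$ steps we have the first claim.

Now let $m=c+1$ and $I=\{1,\dots,c\}$. Every $h_i$ is nonzero, since otherwise convexity in $c$ coordinates would give $\Delta\le0$. Take $\xi$ supported on $I$, take $i\in I$, and put $\xi'=\xi-(\xi_i/h_i)h$. Both vectors have a zero entry, and
$$\xi'^\top P\xi'=\xi^\top P\xi,\qquad \omega\cdot\xi-\omega\cdot\xi'=\xi_i/h_i.$$
Applying Eq. (2) to both gives $\xi_i^2\le4D^2\sigma\,\xi^\top P\xi$. Thus $P_{II}\succ0$, and the choice $\xi_I=P_{II}^{-1}e_i$ gives $(P_{II}^{-1})_{ii}\le4D^2\sigma$. Hadamard's inequality for $P_{II}^{-1}$ completes the proof. ∎

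**Lemma 3.6 (Two Integrals).** For every $I$ with $|I|=c$,
$$\int_E\det P_{II}\le r^{m-c}\sqrt{m-c}\;DV,\qquad\text{and}\qquad \int_E\sigma^{-c}\ge r^m\Delta\,(\Delta/2)^c.$$

*Proof.* Fix $y_{-I}$, and let $S$ be the corresponding slice of $E\cap\{P_{II}\succ0\}$. It is measurable for almost every $y_{-I}$. On $S$, consider
$$\Phi(y_I,q)=(\nabla_{y_I}U,\;q).$$
This map is differentiable relative to $S$, with Jacobian $\det P_{II}$. It is also injective. Indeed, a convex function with equal gradients at two points is affine between them, which $P_{II}\succ0$ rules out.

By Lemma 3.3, $\Phi(S)\subseteq\Lambda(L)$, where $\Lambda x=(x_I,h\cdot x)$. The rows of $\Lambda$ span a parallelepiped of volume $\|h_{-I}\|_2\le\sqrt{m-c}\,D$. So $\Lambda(L)$ has outer measure at most $\sqrt{m-c}\,DV$, and change of variables bounds $\int_S\det P_{II}$ by this number. On the rest of the slice of $E$, the determinant is zero. Integrating over $y_{-I}$ gives the first bound.

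For almost every $y$, $\sigma$ is the almost-everywhere second derivative of the convex $1$-Lipschitz function $U(y,\cdot)$. Its integral in $q$ is therefore at most $2$. Each $q$-section of $\Omega$ has length $\Delta$, so Jensen's inequality gives $\int\sigma^{-c}\,dq\ge\Delta(\Delta/2)^c$. Integrating over $y$ gives the second bound. ∎

**Theorem 3.7 (Gain Needs Volume).** Let $c\ge2$, and let a mechanism with block size $k$ be $c$-SCP. Consider a pooling collusion $(C,b,h)$ of $m>c$ bidders, with spread $D$ and gain $\Delta$. Put $\kappa=\min\{k,m\}$ and $V=\operatorname{vol}_{c+1}(L_C(b))$. Then
$$\Delta\le2\sqrt{\kappa m^3}\;D\,V^{1/(2c+1)}.\tag{3}$$
If $m=c+1$, then
$$\Delta\le D\cdot\min\Big\{\frac\kappa m,\;4\sqrt\kappa\,V^{1/(2c+1)}\Big\}.\tag{4}$$

*Proof.* We may assume $\Delta>0$. By Lemma 3.5, $(m^2D^2\sigma)^{-c}\le\sum_I\det P_{II}$ on $E$, and the sum has at most $m^c$ terms. Lemma 3.6 gives
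$$(mD)^{-2c}\,r^m\Delta(\Delta/2)^c\le m^c\,r^{m-c}\sqrt m\,DV.$$
Substituting $r=\Delta/(2\kappa)$ yields $\Delta^{2c+1}\le(4\kappa m^3)^c\sqrt m\,D^{2c+1}V$, which implies Eq. (3).

If $m=c+1$, the second part of Lemma 3.5 gives instead
$$(4D^2)^{-c}\,r^{c+1}\Delta(\Delta/2)^c\le rDV.$$
That is, $\Delta^{2c+1}\le(16\kappa)^cD^{2c+1}V$, which implies the second bound in Eq. (4).

For the first bound, choose $i\in C$ with $a_i(b)\le\kappa/m$. Put $b'=b-|h_i|e_i$ and $h'=h-h_ie_i$, so that $0\le b'\pm h'\le b\pm h$. By Eq. (1), convexity in $c$ coordinates, and monotonicity,
$$W(b)-\frac{D\kappa}m\le W(b')\le\frac{W(b'+h')+W(b'-h')}2\le\frac{W(b+h)+W(b-h)}2.\qquad∎$$

**Corollary 3.8 (Collapse at the Dimension).** For $c\ge2$, every $c$-SCP mechanism of dimension below $c+1$ is SCP up to ties. If its lottery is continuous in the nonzero bids, it is SCP.

*Proof.* Pooling is not beneficial for at most $c$ bidders by assumption. For more bidders, apply Eq. (3) with $V=0$. Now use Lemma 3.2. ∎

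## 4 Dimension $c+1$ separates $c$-SCP from $(c+1)$-SCP

We insert a small lottery into a first-price auction, to be used when the top $c+1$ bids are close together. Fake bids need care, since they let $c$ users change more than $c$ coordinates. A burned reserve price makes this unprofitable.

Fix $c\ge2$ and a block size $k$. Let
$$m=c+1,\qquad s=\min\{k,\lfloor m/2\rfloor\},\qquad\alpha=s/m,\qquad0<\varepsilon\le\alpha/8.$$
For $y\in\mathbb R^m_+$ with mean $\bar y$, write $z=y-\bar y\mathbf 1$ and $\theta=\bar y-2$. Let $\operatorname{top}(y)$ be the sum of the $s$ largest coordinates. Define
$$Q=\|z\|_2^2-\frac mc\theta^2,\qquad\varphi(y)=s\bar y+\varepsilon(1+Q),\qquad R=\{y\in\mathbb R_+^m:\|z\|_1<1,\ \varphi(y)>\operatorname{top}(y)\}.$$
Let $w=\varphi$ on $R$, and $w=\operatorname{top}$ elsewhere.

**Lemma 4.1 (A Thin Saddle).** The function $w$ is symmetric, nondecreasing, at least $\operatorname{top}$, and convex in any $c$ coordinates. At every $y\in R$:

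1. $\|z\|_1<4\varepsilon/\alpha$, $|\theta|<\sqrt2$, and every $y_i>1/3$.
2. Every $\partial_i\varphi$ lies in $[3\alpha/4,5\alpha/4]$, and $\sum_i\partial_i\varphi\le s+3\alpha/4$.
3. $\varphi-y\cdot\nabla\varphi\le3\alpha/2$.

*Proof.* Let $Z=\{i:z_i>0\}$. The vector $x=\alpha\big((1-|Z|/m)\mathbf 1+\mathbf 1_Z\big)$ lies in $[0,1]^m$ and sums to $s$. Therefore
$$\operatorname{top}(y)\ge x\cdot y=s\bar y+\tfrac\alpha2\|z\|_1.$$
On $R$, this gives $\frac\alpha2\|z\|_1<\varepsilon(1+Q)\le\varepsilon(2-\theta^2)$. Hence $Q>-1$, $|\theta|<\sqrt2$, and $\|z\|_1<4\varepsilon/\alpha\le\frac12$. Since $z$ sums to zero, $|z_i|<\frac14$, and so $y_i>2-\sqrt2-\frac14>\frac13$.

For the other two items, compute
$$\partial_i\varphi=\alpha+2\varepsilon\Big(z_i-\frac\theta c\Big),\qquad\sum_i\partial_i\varphi=s-2\varepsilon\frac mc\theta,\qquad\varphi-y\cdot\nabla\varphi=\varepsilon\Big(1-Q+4\frac mc\theta\Big).$$
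They follow from $|z_i-\theta/c|<1$, $m/c\le3/2$, $2+6\sqrt2<12$ and $\varepsilon\le\alpha/8$.

The Hessian of $\varphi$ is $2\varepsilon(\mathrm{Id}-\mathbf 1\mathbf 1^\top/c)$. By Cauchy–Schwarz, it is positive semidefinite on any $c$ coordinates. We have $w=\max\{\varphi,\operatorname{top}\}$ where $\|z\|_1<1$, and $w=\operatorname{top}$ where $\|z\|_1>\frac12$. These relatively open sets cover the orthant. As convexity is a local property, $w$ is convex in any $c$ coordinates. Finally, $w$ is convex in $y_i$ and equals the nondecreasing function $\operatorname{top}$ for $y_i\le\frac13$, so it is nondecreasing. ∎

**Definition 4.2 (The Saddle Auction).** Sort the bids, breaking ties uniformly at random and padding with zeros if needed. Let $T$ be the top $m$ bidders, and let $y=((b_i-2)_+)_{i\in T}$.

- If $y\in R$, confirm each $i\in T$ with probability $\frac12\partial_i\varphi(y)$.
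- Otherwise, let $J$ be those of the top $s$ bidders who bid above $2$, and confirm each of them with probability $\frac12$.

Confirmed bidders pay their bids. The miner receives $\frac12w(y)$ in expectation, and the rest is burned in proportion to the payments.

By Lemma 4.1, the probabilities lie in $[0,1]$ and sum to at most $s\le k$. The total burn is $\frac12\big((y+2\cdot\mathbf 1)\cdot\nabla\varphi-\varphi\big)\ge0$ in the first case, and $|J|$ in the second. So this is a valid anonymous mechanism.

**Theorem 4.3 (Tightness).** Let $c\ge2$ and $m=c+1$. Let $k$ be any block size, $\kappa=\min\{k,m\}$, and $V_0>0$. For a suitable $\varepsilon$, the Saddle Auction is $c$-SCP, has dimension $c+1$, and admits a pooling collusion $(C,b,h)$ of $m$ bidders with spread $1$, with $\operatorname{vol}_{m}(L_C(b))\le V_0$, and with gain at least
$$\frac1{140}\min\Big\{\frac\kappa m,\;4\sqrt\kappa\,V_0^{1/(2c+1)}\Big\}.$$
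In particular, it is neither $(c+1)$-SCP nor SCP up to ties.

*Proof.* **The auction is $c$-SCP.** Consider a collusion from $v$ to $b$ with $|C|\le c$. All $u_i$ vanish, and every real outsider either bids its value or is omitted and unconfirmed. So the gain is $W(b)+a(b)\cdot(v-b)-W(v)$.

This is affine in $a(b)$, so we may condition on the sorted order of $b$. Let $T$ and $y$ be as in Definition 4.2, and put $y'=((v_i-2)_+)_{i\in T}$. Since $w$ is symmetric and nondecreasing, $2W(v)\ge w(y')$. It thus suffices to show that $X=2\big(W(b)+a(b)\cdot(v-b)\big)$ is at most $w(y')$.

- If $y\notin R$, then $X=\sum_{i\in J}(v_i-2)\le\operatorname{top}(y')\le w(y')$.

- Suppose $y\in R$ and $T$ contains no fake bid. Some $i\in T$ lies outside $C$. Its bid is positive, so $v_i=b_i$. Hence $y$ and $y'$ differ in at most $c$ coordinates. As $w=\varphi$ near $y$ and $\nabla\varphi\ge0$, convexity gives
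$$X\le\varphi(y)+\nabla\varphi(y)\cdot(y'-y)\le w(y').$$

- Suppose $y\in R$ and some $j\in T$ is fake. Then $v_j=0$, and
$$X\le\big(\varphi-y\cdot\nabla\varphi-2\partial_j\varphi\big)+\sum_{i\ne j}y'_i\,\partial_i\varphi.$$
By Lemma 4.1 the bracket is nonpositive, and the remaining weights lie in $[0,1]$ and sum to at most $s$. So $X\le\operatorname{top}(y')\le w(y')$.

**The dimension.** Outside $R$, there are finitely many lotteries for each $n$. Inside $R$, for each weak ordering of the bids, the lottery is an affine function of the top $m$ bids. So the dimension is at most $m$. It equals $m$ because $R$ is open, contains $2\cdot\mathbf 1$, and $\nabla\varphi$ is an invertible affine map.

**The gain.** Take exactly $m$ bidders, $b=4\cdot\mathbf 1$ and $h=\mathbf 1$. At $b$ we have $w=2s+\varepsilon$. At $b\pm h$ we have $Q=-m/c<-1$, so $w=(2\pm1)s$. The pooling gain is therefore $\varepsilon/2$.

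**The volume.** Apart from finitely many points, $L_C(b)=\frac12\nabla\varphi(R)$. The map $\frac12\nabla\varphi$ has absolute Jacobian $\varepsilon^m/c$. The map $(z_1,\dots,z_c,\theta)\mapsto y$ has absolute Jacobian $m$, so Lemma 4.1 bounds the volume of $R$ by $3m(8\varepsilon/\alpha)^c/c!$. Using $m^c/c!\le e^c$ and $s\le c$,
$$\operatorname{vol}_m(L_C(b))\le5\,\varepsilon^{2c+1}(22/s)^c\le\big(10\varepsilon/\sqrt s\big)^{2c+1}.$$
Choose $\varepsilon=\min\{\alpha/8,\ \sqrt s\,V_0^{1/(2c+1)}/10\}$. The volume is then at most $V_0$. Since $s\ge\kappa/3$ and $80\sqrt3<140$, the gain $\varepsilon/2$ is as claimed. The last assertion follows from Lemma 3.2. ∎

## 5 Corollaries of the Main Theorem

We give three applications. The first covers two natural ways of randomizing.

**Corollary 5.1 (Few Coins, or Few Tiers).**

1. A $2$-SCP mechanism whose confirmation probabilities are all rational is SCP up to ties. This includes every mechanism that tosses a bounded number of fair coins, even if the bound depends on the bids.
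2. Let $c\ge2$, and suppose that at each bid vector the probabilities strictly between $0$ and $1$ take at most $c$ distinct values. If the mechanism is $c$-SCP, then it is SCP up to ties.

*Proof.* In the first case the lotteries are countable, so the dimension is $0$. In the second, for each $n$ they lie in finitely many affine subspaces of dimension at most $c$. Apply Corollary 3.8. ∎

Next, the volume also controls ordinary collusions, provided that they tolerate a small error in the bids.

**Corollary 5.2 (Collusions That Tolerate Errors).** Let $c\ge2$, and let the mechanism be $c$-SCP. Consider a passive collusion of a coalition $C$ of more than $c$ bidders from $v$ to $b$, with $D=\|b-v\|_\infty>0$. Let $\eta$ be the bound on $\Delta/D$ that Theorem 3.7 gives for $C$ and $L_C(b)$. Suppose that, for some integer $N\ge1$, the gain is at least $\Gamma$ whenever each member bids within $2^{-N}D$ of its bid in $b$. Then $\Gamma\le N\eta D$.

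The proof is in Appendix A.

Finally, consider a fixed set of multi-parameter bidders. Bidder $i$ reports $b_i\in\mathbb R_+^{d_i}$, receives $a_i(b)\in[0,1]^{d_i}$, and has utility $v_i\cdot a_i(b)-p_i(b)$. The coordinates may stand for positions in the block, bundles of transactions, or public outcomes. Payments and miner revenue are arbitrary.

**Corollary 5.3 (Beyond Unit Demand).** Let $c\ge2$. Suppose that no passive collusion of at most $c$ bidders is beneficial, and that the range of $a$ has Hausdorff dimension below $c+1$. Then, for almost every $b$, no passive collusion of any size gains by bidding $b$.

*Proof.* Apply the argument of Lemma 3.1 to one coordinate of $b_i$ at a time. It shows that $u_j$ depends only on $b_j$, so the formula for passive gains still holds. Any $c$ coordinates belong to at most $c$ bidders, so Eq. (1) holds too.

The proof of Eq. (3) with $k=\infty$ used only Eq. (1) and the fact that $a$ has entries in $[0,1]$. With $m$ counting coordinates and $V=0$, it shows that $W$ is midpoint convex, and hence convex. At every interior point $b$ where $W$ is differentiable, $a(b)=\nabla W(b)$, and the gain $W(b)+a(b)\cdot(v-b)-W(v)$ is nonpositive. ∎

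## 6 Discussion

Randomization can force collusions to be large, even with a single item for sale. Apart from ties, however, making the smallest collusion have $m\ge3$ members requires an $m$-dimensional family of lotteries. Ties are a real exception, as the next example shows.

**Example 6.1.** Fix $c\ge2$. Run a first-price auction with $c$ slots, no burn, and uniformly random tie-breaking. Make one exception: if the nonzero bids are exactly $c+1$ bids equal to $1$, confirm them all, charge each $1$, and burn $1$ in total. This mechanism is anonymous and has dimension $0$.

The honest utility of any coalition with the miner is the sum of the $c$ highest values. After a collusion, it is the expected total value confirmed, minus the burn. So only the exception can help. If $|C|\le c$, one of the $c+1$ confirmed bids is fake or belongs to an outsider. Its value is at most $1$, which the burn cancels. The mechanism is therefore $c$-SCP. Yet $c+1$ bidders of value $2$ can all bid $1$, and raise their joint utility with the miner from $2c$ to $2c+1$.

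### 6.1 Open questions

- *Larger coalitions.* Eq. (4) is tight up to a constant. We do not know the right dependence on $m$ in Eq. (3).
- *Exact collapse.* Which simple tie-breaking conditions, weaker than continuity, remove "up to ties" from Corollary 3.8?
- *Approximate constraints.* Our proofs use exact $c$-SCP and a continuum of bids. What remains of Theorem 3.7 when small coalitions may gain a little, or when bids lie on a grid?

## References

[1] G. Alberti. Rank one property for derivatives of functions with bounded variation. *Proc. Roy. Soc. Edinburgh A* 123, 1993.

[2] T. Bergkvist and H. Rullgård. On polynomial eigenfunctions for a class of differential operators. *Math. Res. Lett.* 9, 2002.

[3] G. Blekherman, S. S. Dey, M. Molinaro and S. Sun. Sparse PSD approximation of the PSD cone. arXiv:2002.02988.

[4] H. Chung, T. Roughgarden and E. Shi. Collusion-resilience in transaction fee mechanism design. arXiv:2402.09321.

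[5] H. Chung and E. Shi. Foundations of transaction fee mechanism design. SODA 2023. arXiv:2111.03151.

[6] D. H. Fremlin. *Measure Theory, Volume 2*. Torres Fremlin, 2001.

[7] Y. Gafni. A small collusion is all you need. arXiv:2510.05986.

[8] Y. Gafni and A. Yaish. Barriers to collusion-resistant transaction fee mechanisms. arXiv:2402.08564.

[9] A. Ganesh, C. Thomas and S. M. Weinberg. Characterizing off-chain influence proof transaction fee mechanisms. arXiv:2512.02354.

[10] A. V. Goldberg and J. D. Hartline. Collusion-resistant mechanisms for single-parameter agents. SODA 2005.

[11] R. B. Myerson. Optimal auction design. *Math. Oper. Res.* 6, 1981.

[12] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *J. Math. Econ.* 16, 1987.

[13] T. Roughgarden. Transaction fee mechanism design. EC 2021.

[14] E. Shi, H. Chung and K. Wu. What can cryptography do for decentralized mechanism design? arXiv:2209.14462.

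[15] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## A Missing Proofs

**Proof of Lemma 3.2.** By Lemma 3.1, the first condition says that $W$ is midpoint convex. Since $W$ is continuous, this is equivalent to the second. The third implies the second, because the SCP mechanism has the same $W$, and Lemma 3.1 applies to it for every $c$.

Suppose now that $W$ is convex. For $b$ with support $T$, let $K(b)$ be the set of $x\in[0,1]^n$ supported on $T$ such that
$$\sum_ix_i\le k,\qquad b_ix_i\ge f_i(b_i)\ \text{ for all }i,\qquad W(v)\ge W(b)+x\cdot(v-b)\ \text{ for all }v.$$
As $W$ is nondecreasing, it suffices to check the last condition for $v$ supported on $T$. The set $K(b)$ is compact and convex.

It is also nonempty. Choose $b^\nu\to b$ supported on $T$, with $b_i^\nu>b_i$ for $i\in T$, such that $W$ is differentiable in the coordinates of $T$ at $b^\nu$. There its gradient is $a(b^\nu)$. Any limit point $x$ of these lotteries satisfies the first and third conditions. It satisfies the second because $a_i$ is nondecreasing in $b_i$ and payments are nonnegative:
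$$b_i\,a_i(b^\nu)\ge b_i\,a_i(b_i,b^\nu_{-i})\ge f_i(b_i).$$

We have $a(b)\in K(b)$ whenever, in the coordinates of $T$, either $W$ is differentiable at $b$ or $a$ is continuous at $b$. The former holds almost everywhere. Keep the original outcome if $a(b)\in K(b)$. Otherwise, use the nearest lottery $x\in K(b)$, charge bidder $i$ the amount $b_ix_i-f_i(b_i)\in[0,b_ix_i]$, and burn $x\cdot b-W(b)$ in proportion to the payments.

This burn is nonnegative, as the choice $v=0$ shows. The payments exceed it by exactly $\mu(b)\ge0$. So the new mechanism is valid and has the same $\mu$ and $u_i$. If $a$ is continuous in the nonzero bids, it is the original mechanism.

It remains to check that it is SCP. Consider any collusion from $v$ to $b$, with new lottery $x\in K(b)$. Let $v'$ be $v$ with the omitted outsiders set to zero. The coalition's utility, including the miner's, is
$$W(b)+x\cdot(v'-b)-\sum_{j\notin C\cup F}f_j(v'_j)\;\le\; W(v')-\sum_{j\notin C\cup F}f_j(v'_j)\;=\;\mu(v')+\sum_{i\in C}f_i(v_i).$$
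In the original mechanism, the miner alone cannot gain by omitting bids, so $\mu(v')\le\mu(v)$. The collusion is therefore not beneficial. ∎

**Proof of Corollary 5.2.** Freeze the bids outside $C$. Let $\rho=2^{-N}$ and
$$\gamma(t)=W\big(v+t(b-v)\big)-(1-t)W(v)-tW(b),$$
so that $\gamma(0)=\gamma(1)=0$.

Suppose first that $b_C$ is positive and that $W$ is differentiable at almost every point of the segment from $v$ to $b$. For almost every $t$, the gain from bidding $v+t(b-v)$ is then
$$\gamma(t)-t\gamma'(t)=-t^2\big(\gamma(t)/t\big)'.$$
This is at least $\Gamma$ on $[1-\rho,1]$. Dividing by $t^2$ and integrating gives $\gamma(1-\rho)\ge\Gamma\rho$.

By Rademacher's theorem and polar coordinates around $v$, almost every endpoint satisfies the assumption just made. For general $b$, apply the argument with a slightly smaller $\rho$ and with such endpoints tending to $b$. Continuity of $W$ then gives $\gamma(1-\rho)\ge\Gamma\rho$ as well.

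On the other hand, for $0<\lambda\le\frac12$, Theorem 3.7 applied to a pooling collusion of spread $\lambda D$ gives $\gamma(1-\lambda)\le\frac12\gamma(1-2\lambda)+\eta\lambda D$. Equivalently,
$$\frac{\gamma(1-\lambda)}\lambda\le\frac{\gamma(1-2\lambda)}{2\lambda}+\eta D.$$
Summing over $\lambda=2^{-N},\dots,\frac12$ yields $\Gamma\le\gamma(1-\rho)/\rho\le N\eta D$. ∎
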